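# Budget Weighting Push-SUM for Decentralized Optimization on Changing Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence bound of Adaptive Weighting Push-SUM multiplies statistical diversity by a constant of order $(\Delta B)^4\delta^{-6\Delta B}$. Here $\delta$ is the smallest weight, and any $B$ consecutive graphs have a union of diameter at most $\Delta$. We show that a suitable weighting method removes $B$ from the exponent without additional communication. First, we prove that Momentum SGD on this protocol depends on the network through one factor $\Gamma$, and that diversity $\kappa$ costs $O(\Gamma\kappa/\epsilon^3)$ iterations. We then propose budget weighting, which achieves $\Gamma\le 2\cdot64^\Delta BN^{2\Delta-1}$ on every admissible sequence of graphs with $N$ nodes. In contrast, uniform weights and Moreau weights can require a factor $e^{\Omega(NB)}$ when $\Delta=2$. This also shows that the earlier bound needs an additional hypothesis. Finally, for fixed $\Delta\ge3$, every deterministic anonymous method based on the history of a node's out-links requires a factor $BN^{2\Delta-5}$, up to logarithms. Within that class, our dependence on $B$ is optimal and our exponent of $N$ is within four of optimal.

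## I. Introduction

In decentralized optimization, $N$ nodes minimize the average of their losses by exchanging parameters with their neighbors. When links are one-way and change over time, the standard exchange rule is Push-SUM [2], [3]. Differences between the local losses, called statistical diversity, continually push the parameters apart. The resulting error depends on how well the protocol brings them back together.

Zhou, Cheng, Xu and Chen [1] allowed the nodes to choose their Push-SUM weights freely, and proposed Moreau weighting as one choice. For SGD and Momentum SGD on this protocol, called SGAP and MSGAP, they obtained a diversity term $O(N\kappa^2/T)$.

Their theorem leaves two problems. First, its hidden constant is exponential in the connectivity period $B$. The constant depends on the weights only through their minimum, so it is smallest for uniform weights and shows no gain from adaptation. Second, its proof requires a path to remain available for $\Delta$ successive periods. The stated assumption allows the paths to change in every period.

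In this paper, we address both problems by choosing the weights. The protocol, the algorithms and the assumptions remain those of [1]. Our contributions are the following.

- We prove consensus and convergence bounds for every weighting method, including methods that depend on the data. The bounds are expressed through a network factor $\Gamma$ (Theorems 1 and 2).
- We propose budget weighting. Its network factor is linear in $B$ and, for fixed $\Delta$, polynomial in $N$, however the graphs change (Lemma 2).
- We prove lower bounds that hold for all constant step-sizes and momentum rates. Uniform and Moreau weights can be exponentially slower than budget weights (Theorem 3). Budget weighting is close to optimal among methods using the same information (Theorem 4).

## II. Related Work

Assran et al. [4] analyzed Push-SUM SGD under the diameter assumption used here. After [1], Nguyen and He [5] derived an iteration bound $O(\Delta^2B^2\delta^{-4\Delta B})$ for a range of accuracies, which led them to choose uniform weights. These are the closest results, and all are exponential in $\Delta B$. For static digraphs, bounds in terms of the spectral gap and the stationary distribution appear in [6], [7]. On changing digraphs, stochastic Push-Pull can lose linear speedup [8], and the row-stochastic method of [9] has worst-case constants exponential in $NB$. Polynomial bounds are available by relaying individual messages [10] or propagating random minima [11], but these methods replace Push-SUM with a different protocol.

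Several of our ideas have precedents. Avin, Koucký and Lotker [12] showed that a changing star slows a random walk exponentially, and that a lazy walk avoids this on undirected graphs. Theorem 3 adapts their example. Their remedy relies on symmetry, which Lemma 2 replaces by a count of paths. Reversed chains and weighted variances were used for column-stochastic mixing in [13], [14]. We take the auxiliary momentum sequence from [15] and use the variance reduction of momentum as in [16]. The order $\kappa/\epsilon^3$ is known for doubly stochastic weights [17]. The asymmetric objective in our lower bounds follows the iterate-bias idea of [18].

## III. Preliminary

We write $\|\cdot\|$ for the Euclidean norm and $[N]=\{1,\dots,N\}$, with $N\ge2$. A bar denotes the average over nodes. Constants hidden by $O(\cdot)$ in formal statements are absolute.

### A. Network Settings

In round $t\ge1$, node $i$ can send to node $j$ when $(i,j)\in E^{(t)}$.

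**Assumption 1.** *All self-loops are present in every round. The union of any $B$ consecutive graphs is strongly connected with diameter at most $\Delta$.*

**Definition 1.** *The matrices $\mathbf W^{(t)}=[w^{(t)}_{i,j}]$ are admissible if they are column stochastic, $w^{(t)}_{j,i}>0$ exactly when $(i,j)\in E^{(t)}$, and all positive entries are at least some $\delta>0$.*

The rounds $(n-1)B+1,\dots,nB$ form the $n$-th *window*. Let $K$ bound the number of other nodes to which a node has links during one window. The choice $K=N-1$ is always valid.

A graph sequence is *recurrent* if all the unions in Assumption 1 contain one fixed graph on $[N]$ of diameter at most $\Delta$. Sequences of period $B$ are recurrent. We set $R=N$ in general, and we may set $R=1$ for a recurrent sequence.

**Definition 2.** *The weights have network factor $\Gamma=D/\omega$, where $D\ge1$ is an integer and $0<\omega\le1$, if:*

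*(a) every entry of a product of $D$ consecutive weight matrices is at least $\omega/N$;*

*(b) every entry of $\mathbf W^{(t)}\cdots\mathbf W^{(1)}\mathbf 1$ is at least $\omega$, for all $t$.*

### B. Optimization Settings

**Problem 1.** *Minimize $f=\frac1N\sum_i f_i$ over $\mathbb R^d$, where node $i$ can draw unbiased stochastic gradients $\mathbf g_i$ of $f_i$.*

We fix $F_0>0$ with $f(\bar{\mathbf x}^{(0)})-\inf f\le F_0$.

**Assumption 2.** *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 3.** *For all $\mathbf x$ and $i$,*
$$\frac1N\sum_j\|\nabla f_j(\mathbf x)-\nabla f(\mathbf x)\|^2\le\kappa^2,\qquad \mathbb E\|\mathbf g_i(\mathbf x)-\nabla f_i(\mathbf x)\|^2\le\sigma^2.$$

New samples are independent across nodes and independent of the past. The weights may depend on all samples already drawn.

## IV. Methodology

### A. Adaptive Weighting Push-SUM Protocol

Node $i$ starts with $a_i^{(0)}=1$ and $\mathbf y_i^{(0)}=\mathbf x_i^{(0)}$. Given perturbations $\mathbf u_i^{(t)}$, round $t$ of the protocol of [1] computes
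$$\mathbf x_i^{(t)}=\sum_jw_{i,j}^{(t)}\big(\mathbf x_j^{(t-1)}+\mathbf u_j^{(t)}\big),\qquad a_i^{(t)}=\sum_jw_{i,j}^{(t)}a_j^{(t-1)},\qquad \mathbf y_i^{(t)}=\frac{\mathbf x_i^{(t)}}{a_i^{(t)}}.\tag{1}$$
We call $a_i^{(t)}$ the *mass* of node $i$. The masses sum to $N$, and $\bar{\mathbf x}^{(t)}=\bar{\mathbf x}^{(t-1)}+\bar{\mathbf u}^{(t)}$.

### B. Adaptive Weighting Push-SUM Algorithms

Let $\mathbf g_i^{(t)}$ be a stochastic gradient at $\mathbf y_i^{(t)}$. With step-size $\gamma>0$, momentum rate $\beta\in[0,1)$ and $\mathbf m_i^{(0)}=\mathbf 0$, MSGAP uses
$$\mathbf m_i^{(t)}=\beta\mathbf m_i^{(t-1)}+\mathbf g_i^{(t-1)},\qquad \mathbf u_i^{(t)}=-\gamma\mathbf m_i^{(t)}.\tag{2}$$
SGAP is the case $\beta=0$.

### C. Budget Weighting Method

Let $\theta=1/(4KR)$. For each link $(i,j)\in E^{(t)}$ with $j\ne i$, node $i$ sets
$$w_{j,i}^{(t)}=\begin{cases}\theta,&\text{if this is the link's first appearance in the current window},\\ \theta/B,&\text{otherwise}.\end{cases}\tag{3}$$
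The remaining weight goes to the self-loop.

A link receives total weight at most $2\theta$ per window. Each node therefore gives away total weight at most $1/(2R)$ per window, and the weights are admissible with $\delta=\theta/B$.

The budget prevents frequent links from draining a node while it waits for a rare link. The factor $1/R$ lets the node retain mass while the paths change. With the default values of $K$ and $R$, a node needs only $N$, $B$ and one bit of memory per out-link. The protocol of [1] already uses $N$ and $B$.

## V. Theoretical Analysis

### A. Consensus Performance of the Protocol

We begin with the standard estimate for arbitrary weights.

**Lemma 1.** *Under Assumption 1, admissible weights have network factor $D\delta^{-D}$ with $D=(N-1)B$. For a recurrent sequence, one may take $D=\Delta B$.*

*Proof.* The set reached from a given node grows in every $B$ rounds until it equals $[N]$. In the recurrent case, a fixed path can instead be followed at one link per $B$ rounds. Products of $D$ consecutive matrices are thus positive, with entries at least $\delta^D$. For $t<D$, the self-loops give $a_i^{(t)}\ge\delta^t$. Take $\omega=\delta^D$. ∎

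Without recurrence, no particular path need appear twice. The next lemma shows that many paths with at most $\Delta$ moves can still be assembled from different windows.

**Lemma 2.** *Under Assumption 1, budget weights have network factor*
$$\Gamma_{\rm bud}=\frac{2B(64KR)^\Delta}{N}.\tag{4}$$
*With $K=N-1$ and $R=N$, this is at most $2\cdot64^\Delta BN^{2\Delta-1}$.*

*Proof.* Put $D=2\Delta RB$ and $\omega=N\Delta R(\theta/16)^\Delta$, so that $D/\omega=\Gamma_{\rm bud}$. The diameter bound gives $N\le(K+1)^\Delta\le(2K)^\Delta$. Hence $N\Delta R\theta^\Delta\le1$ and
$$\omega\le16^{-\Delta}.\tag{5}$$

Fix $D$ consecutive rounds. They contain at least $2\Delta R-1$ windows and meet at most $2\Delta R+1$. Entry $(i,j)$ of the corresponding product is the total weight of the trajectories from $j$ to $i$. The weight of a trajectory is the product of the weights it uses.

Call a move to another node *full* if it uses a link at its first appearance in a window. The self-weights of a node during one window have product at least $1-1/(2R)\ge2^{-1/R}$. A trajectory with at most $\Delta$ moves occupies at most $2\Delta R+1+\Delta\le4\Delta R$ node–window pairs. If all its moves are full, its weight is therefore at least $(\theta/16)^\Delta$.

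A trajectory that never moves has weight at least $16^{-\Delta}$. By (5), this proves condition (a) of Definition 2 for $i=j$, and condition (b) for $t<D$.

Now let $i\ne j$. For each window contained in the interval, choose a simple path of length at most $\Delta$ from $j$ to $i$ in its union graph. In the recurrent case, always choose the same path. Repeat $j$ at the beginning to write it as $v_0=j,v_1,\dots,v_\Delta=i$, with $v_{\Delta-1}\ne i$. For each $k$, the node $v_k$ takes at most $R$ values across the windows.

Let $S_k$ be the set reachable from $j$, using at most $k$ moves that are all full, before the current window begins. These sets grow with time. Suppose that $v_{\Delta-1}\notin S_{\Delta-1}$, and take the least $k$ with $v_k\notin S_k$. Then $1\le k\le\Delta-1$ and $v_{k-1}\in S_{k-1}$, so $v_k$ joins $S_k$ after this window. This can happen at most $(\Delta-1)R$ times.

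At least $\Delta R$ windows consequently have $v_{\Delta-1}\in S_{\Delta-1}$. Each yields a trajectory from $j$ to $i$ with at most $\Delta$ full moves, the last of which lies in that window. These trajectories are distinct, so the entry is at least $\Delta R(\theta/16)^\Delta=\omega/N$. This proves (a). Since the masses sum to $N$, (a) implies (b) for $t\ge D$. ∎

Define the consensus errors and the perturbation size by
$$\mathbf e_i^{(t)}=\mathbf y_i^{(t)}-\bar{\mathbf x}^{(t)},\qquad e_t^2=\frac1N\sum_i\|\mathbf e_i^{(t)}\|^2,\qquad u_t^2=\frac1N\sum_i\|\mathbf u_i^{(t)}\|^2.$$

**Theorem 1.** *If the weights have network factor $\Gamma$, then for all perturbations and all $n\ge0$,*
$$\sum_{t=0}^ne_t^2\le46\,\Gamma^2\sum_{t=1}^nu_t^2+6\,\Gamma e_0^2.\tag{6}$$

*Proof.* Fix the realized weights and perturbations. Write $\mathcal E^2=\sum_{t=0}^ne_t^2$ and $\mathcal U^2=\sum_{t=1}^nu_t^2$.

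Let $I_t$ be the Markov chain that starts uniformly on $[N]$ and moves from $j$ to $i$ in round $t$ with probability $w_{i,j}^{(t)}$. Then $\Pr(I_t=i)=a_i^{(t)}/N$. Let $\|\cdot\|_*$ be the $L^2$ norm for this chain, and define
$$Y_t=\mathbf e_{I_t}^{(t)},\qquad U_t=\frac{\mathbf u_{I_{t-1}}^{(t)}}{a_{I_{t-1}}^{(t-1)}}-\bar{\mathbf u}^{(t)},\qquad M_t=Y_{t-1}+U_t-Y_t.$$
Both $Y_t$ and $U_t$ have mean zero. Equation (1) gives $\mathbb E[M_t\mid I_t]=0$. By the Markov property, also $\mathbb E[M_t\mid I_t,I_{t+1},\dots]=0$. Thus $M_t$ is orthogonal to $Y_t$ and to every later $M_s$. Moreover,
$$\mathbb E\langle Y_{t-1},U_t\rangle=\frac1N\sum_j\langle\mathbf e_j^{(t-1)},\mathbf u_j^{(t)}\rangle\le e_{t-1}u_t,\qquad \|U_t\|_*^2\le\frac{u_t^2}{\omega}.$$
Summing the identity $\|Y_t\|_*^2+\|M_t\|_*^2=\|Y_{t-1}+U_t\|_*^2$ gives, for every $t\le n$,
$$\|Y_t\|_*^2+\sum_{s=1}^t\|M_s\|_*^2\le V:=e_0^2+2\mathcal E\mathcal U+\mathcal U^2/\omega.\tag{7}$$

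For $t<D$, we use $e_t^2\le\|Y_t\|_*^2/\omega\le V/\omega$. For $t\ge D$,
$$\begin{aligned}e_t^2&\overset{(a)}\le\sum_{i,j}\frac{a_j^{(t-D)}}{N^2}\|\mathbf e_i^{(t)}-\mathbf e_j^{(t-D)}\|^2\overset{(b)}\le\frac{\|Y_t-Y_{t-D}\|_*^2}{\omega}\\&\overset{(c)}\le\frac2\omega\sum_{s=t-D+1}^t\big(D\|U_s\|_*^2+\|M_s\|_*^2\big).\end{aligned}$$
(a): Jensen's inequality and $\sum_ja_j^{(t-D)}\mathbf e_j^{(t-D)}=\mathbf 0$.

(b): Definition 2(a).

(c): $Y_t-Y_{t-D}=\sum_s(U_s-M_s)$, and the $M_s$ are orthogonal.

Summing over $t$ and using (7),
$$\mathcal E^2\le2\Gamma^2\mathcal U^2+3\Gamma V\le5\Gamma^2\mathcal U^2+3\Gamma e_0^2+6\Gamma\mathcal E\mathcal U.$$
Finally, $6\Gamma\mathcal E\mathcal U\le\mathcal E^2/2+18\Gamma^2\mathcal U^2$. ∎

**Comparison with the Earlier Consensus Bound**

Theorem 1 of [1] multiplies a mixing time by the reciprocal of the smallest mass, so $\delta^{-\Delta B}$ enters twice. In (7), the masses cancel from the cross term, and the error is amplified by $\Gamma$ only once. Since (6) holds for each realization, it also covers weights that depend on the gradient noise.

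### B. Optimization Performance of the Algorithms

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that the weights almost surely have network factor $\Gamma$. In particular, one may use budget weights and $\Gamma=\Gamma_{\rm bud}$. If*
$$\eta:=\frac{\gamma}{1-\beta}\le\min\left\{\frac1{24\Gamma L},\ \frac{1-\beta}{2L(1+\beta)}\right\},$$
*then for every $T\ge1$, MSGAP satisfies*
$$\begin{aligned}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf x}^{(t)})\|^2\le{}&\frac{4F_0}{\eta T}+\frac{3\eta L\sigma^2}{N}+\frac{18\Gamma L^2e_0^2}{T}\\&+552\,\eta^2L^2\Gamma^2\big(\kappa^2+(1-\beta)\sigma^2\big).\end{aligned}\tag{8}$$

Appendix A contains the proof. We say that a run has *accuracy $\epsilon$* if the left side of (8) is at most $\epsilon^2$. In both corollaries, all nodes start at the same point and $\epsilon^2\le LF_0$.

**Corollary 1.** *With suitable $\gamma$ and $\beta$, MSGAP reaches accuracy $\epsilon$ with*
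$$T=O\left(LF_0\left[\frac{\sigma^2}{N\epsilon^4}+\frac{\Gamma\kappa}{\epsilon^3}+\frac{(\Gamma\sigma)^{2/3}}{\epsilon^{8/3}}+\frac{\Gamma}{\epsilon^2}\right]\right).$$

*Proof.* Take $\beta=1-4\eta L$, and let $\eta L$ be a small absolute constant times
$$\min\left\{\frac{N\epsilon^2}{\sigma^2},\ \frac{\epsilon}{\Gamma\kappa},\ \Big(\frac{\epsilon}{\Gamma\sigma}\Big)^{2/3},\ \frac1\Gamma\right\}.$$
The terms of (8) after the first then sum to at most $\epsilon^2/2$. It suffices to take $T\ge8F_0/(\eta\epsilon^2)$. ∎

**Corollary 2.** *With a suitable $\gamma$, SGAP reaches accuracy $\epsilon$ with*
$$T=O\left(LF_0\left[\frac{\sigma^2}{N\epsilon^4}+\frac{\Gamma(\kappa+\sigma)}{\epsilon^3}+\frac\Gamma{\epsilon^2}\right]\right).$$

*Proof.* Take $\beta=0$ and replace the third entry of the preceding minimum by $\epsilon/(\Gamma\sigma)$. ∎

**Comparison with the Earlier Convergence Bound**

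The table gives the order of the coefficient of $\gamma^2L^2\kappa^2$ for $\beta=0$ and large $T$.

| Result | Recurrent sequences | All sequences in Assumption 1 |
|---|---|---|
| [1, Theorem 2] | $(\Delta B)^4\delta^{-6\Delta B}$ | does not hold (Theorem 3) |
| Theorem 2, arbitrary weights | $(\Delta B)^2\delta^{-2\Delta B}$ | $(NB)^2\delta^{-2(N-1)B}$ |
| Theorem 2, budget weights | $B^2(64K)^{2\Delta}/N^2$ | $B^2(64KN)^{2\Delta}/N^2$ |

Theorem 2 also removes a factor $1/(1-\beta)$ from the leading noise term of [1]. It replaces the norm of the initial parameters by their disagreement $e_0$.

### C. Optimality of Budget Weighting

Fix a graph sequence, a deterministic weighting method and $L,\kappa,F_0>0$. Consider all noise-free problems on $\mathbb R^2$ with these constants and $\mathbf x_i^{(0)}=\mathbf 0$. Let $T(\epsilon)$ be the least horizon at which some pair $(\gamma,\beta)$ gives accuracy $\epsilon$ on all of them. For small $\epsilon$, Corollary 1 gives
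$$T(\epsilon)=O(\Gamma\kappa LF_0/\epsilon^3).$$
Below, $c_0>0$ is an absolute constant.

**Definition 3.** *For $0<c\le1$, a method is $c$-uniform if it gives each link from $i$ to another node a weight in $[c/K_i^{(t)},1/K_i^{(t)}]$. Here $K_i^{(t)}$ is the current out-degree, including the self-loop.*

The original Push-SUM weights are $1$-uniform. The Moreau weights of [1], with parameters $v\in(0,1)$ and $k>0$, equal
$$\frac{1-v}{(1+v)K_i^{(t)}}\big(1+v-e^{-kr^2}\big),$$
where $r$ is a distance between stored parameters. They are $c$-uniform with $c=v(1-v)/(1+v)$.

**Theorem 3.** *Let $N\ge\max\{12,4/c\}$ and $B\ge1$. There is a graph sequence satisfying Assumption 1 with $\Delta=2$ on which every $c$-uniform method has, for all sufficiently small $\epsilon$,*
$$T(\epsilon)\ge c_0\,\frac{e^{cNB/6}}{N}\cdot\frac{\kappa LF_0}{\epsilon^3}.$$

On the same sequence, budget weights have factor $O(BN^3)$. The freedom to choose weights thus gives an exponential speedup.

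For $B=1$ and $\delta=c/N$, Theorem 2 of [1] would give a factor polynomial in $N$. It therefore cannot hold under Assumption 1 alone. The step that fails is the assertion, in the proof of [1, Lemma 2], that products of $\Delta B$ matrices are positive. That assertion is valid for recurrent sequences.

**Definition 4.** *A method is link-local if a node's weights are a deterministic function of the history of its own out-links, and this function commutes with relabeling the nodes. The function may depend on $N$, $B$ and $\Delta$.*

Uniform weights and budget weights are link-local. Any link-local method gives equal weights to two out-links of a node that have appeared in the same rounds.

**Theorem 4.** *Let $\Delta\ge3$, $N\ge32\Delta$ and $B\ge1$. For every admissible link-local method, there is a graph sequence satisfying Assumption 1 on which, for all sufficiently small $\epsilon$,*
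$$T(\epsilon)\ge c_0\,\frac{BN^{2\Delta-5}}{(128\Delta^2\ln N)^{\Delta-2}}\cdot\frac{\kappa LF_0}{\epsilon^3}.$$

Both theorems are proved in Appendices B–D.

## VI. Conclusion

We proposed budget weighting and proved a convergence bound for Adaptive Weighting Push-SUM that holds on every sequence in Assumption 1. Its network factor is at most $2\cdot64^\Delta BN^{2\Delta-1}$, while uniform and Moreau weights can require $e^{\Omega(NB)}$. For link-local methods and fixed $\Delta\ge3$, the optimal factor is linear in $B$, and its exponent of $N$ lies between $2\Delta-5$ and $2\Delta-1$. We have not determined the exact exponent, and Theorem 4 does not cover randomized or data-dependent methods. Our results are worst-case guarantees, and we have not tested the method experimentally.

## Appendix A: Proof of Theorem 2

Put $\alpha=1-\beta$ and
$$\mathbf v_i^{(t)}=\alpha\sum_{s<t}\beta^{t-1-s}\mathbf g_i^{(s)},\qquad \mathbf b^{(t)}=\frac1N\sum_i\nabla f_i(\mathbf y_i^{(t)}).$$
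Then $\mathbf u_i^{(t)}=-\eta\mathbf v_i^{(t)}$. With sums over $0\le t<T$, let
$$S_f=\sum_t\mathbb E\|\nabla f(\bar{\mathbf x}^{(t)})\|^2,\qquad S_b=\sum_t\mathbb E\|\mathbf b^{(t)}\|^2,\qquad S_e=L^2\sum_t\mathbb Ee_t^2.$$
These are finite because the masses are bounded below and the gradients grow at most linearly.

**Descent.** The sequence $\mathbf z^{(t)}=\bar{\mathbf x}^{(t)}-(\eta\beta/\alpha)\bar{\mathbf v}^{(t)}$ starts at $\bar{\mathbf x}^{(0)}$ and satisfies $\mathbf z^{(t+1)}=\mathbf z^{(t)}-\eta\bar{\mathbf g}^{(t)}$. Hence
$$\mathbb Ef(\mathbf z^{(t+1)})\le\mathbb Ef(\mathbf z^{(t)})-\eta\,\mathbb E\langle\nabla f(\mathbf z^{(t)}),\mathbf b^{(t)}\rangle+\frac{L\eta^2}2\Big(\mathbb E\|\mathbf b^{(t)}\|^2+\frac{\sigma^2}N\Big).$$
Since $\|\mathbf b^{(t)}-\nabla f(\bar{\mathbf x}^{(t)})\|\le Le_t$,
$$-2\langle\nabla f(\mathbf z^{(t)}),\mathbf b^{(t)}\rangle\le-\|\nabla f(\bar{\mathbf x}^{(t)})\|^2-\|\mathbf b^{(t)}\|^2+L^2e_t^2+\frac{2L\eta\beta}{\alpha}\|\bar{\mathbf v}^{(t)}\|\|\mathbf b^{(t)}\|.$$

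The coefficients $\alpha\beta^s$ sum to one, and their squares sum to at most $\alpha$. The sampling errors are martingale differences. Splitting $\bar{\mathbf g}$ into $\mathbf b$ and its sampling error therefore gives
$$\Big(\sum_t\mathbb E\|\bar{\mathbf v}^{(t)}\|^2\Big)^{1/2}\le\sqrt{S_b}+\sqrt{T\alpha\sigma^2/N}.$$
By Cauchy–Schwarz, $\sum_t\mathbb E\|\bar{\mathbf v}^{(t)}\|\|\mathbf b^{(t)}\|\le2S_b+T\alpha\sigma^2/(4N)$. Summing the descent inequality yields
$$S_f\le\frac{2F_0}\eta+\frac{3\eta L\sigma^2T}{2N}+S_e-\Big(1-\frac{\eta L(1+3\beta)}\alpha\Big)S_b.\tag{9}$$
The last bracket is nonnegative by the second step-size condition.

**Consensus.** Assumptions 2 and 3 give
$$\frac1N\sum_i\|\nabla f_i(\mathbf y_i^{(t)})\|^2\le2L^2e_t^2+2\kappa^2+2\|\nabla f(\bar{\mathbf x}^{(t)})\|^2.$$
Put $\nu^2=\kappa^2+\alpha\sigma^2$. Splitting each $\mathbf v_i^{(t)}$ into its gradient and noise parts gives
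$$\sum_{t=1}^{T-1}\mathbb Eu_t^2\le4\eta^2(S_e+S_f+T\nu^2).$$
Theorem 1 now implies
$$S_e\le184\eta^2L^2\Gamma^2(S_e+S_f+T\nu^2)+6\Gamma L^2e_0^2.$$
Since $184\eta^2L^2\Gamma^2\le1/3$,
$$S_e\le\tfrac12S_f+276\eta^2L^2\Gamma^2T\nu^2+9\Gamma L^2e_0^2.$$
Substituting this into (9) proves (8). ∎

## Appendix B: From Consensus Error to Iteration Complexity

Fix signs $s_i\in\{-1,0,1\}$ with $\sum_is_i=0$. A *ramp* is a nondecreasing sequence with $t/T\le\rho_t\le1$ for $1\le t\le T$. Let $\hat x_i^{(t)}$ and $\hat y_i^{(t)}$ be the scalar iterates of (1), started at zero with perturbations $s_i\rho_t$. Set $p=1/40$.

**Lemma 3.** *Fix a graph sequence satisfying Assumption 1, a method admissible with a fixed $\delta$, and $G>0$. Suppose that for all sufficiently large $T$, every ramp and every weight sequence the method can produce, at least $pNT$ pairs $(i,t)$ with $t<T$ have $|\hat y_i^{(t)}|\ge G$. Then $T(\epsilon)\ge c_1G\kappa LF_0/\epsilon^3$ for all sufficiently small $\epsilon$, where $c_1>0$ is absolute.*

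*Proof.* Let $(\gamma,\beta,T)$ give accuracy $\epsilon$ on every problem in the class. Define
$$h=\gamma\frac{1-\beta^T}{1-\beta},\qquad \rho_t=\frac{1-\beta^t}{1-\beta^T}.$$
By concavity, $\rho_t$ is a ramp. Equation (2) gives
$$\bar{\mathbf x}^{(t)}=-h\sum_{r<t}\rho_{t-r}\mathbf b^{(r)}.\tag{10}$$
We use three problems.

**First problem.** Let every $f_i$ equal $\frac L2(x_1-\sqrt{2F_0/L})^2$. The term $t=0$ alone forces $T\ge2LF_0/\epsilon^2$. Thus $T$ is large when $\epsilon$ is small.

**Second problem.** Let all $f_i$ equal a function of $x_1$ with derivative
$$\min\big\{2\epsilon,\ \max\{0,\ 2\epsilon+L(x_1+F_0/(4\epsilon))\}\big\}.$$
Its initial gap is $F_0/2+2\epsilon^2/L\le F_0$. Its gradient has norm $2\epsilon$ whenever $x_1\ge-F_0/(4\epsilon)$, so the average must leave this region. By (10), it travels at most $2\epsilon hT$. Therefore
$$hT\ge F_0/(8\epsilon^2).\tag{11}$$

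**Third problem.** Let $Q=96/p^2$, $A=5\epsilon/\sqrt p$, and
$$\varphi'(z)=\min\{QA,\max\{-A,Lz\}\},\qquad f_i(\mathbf x)=\varphi(x_1)+\varphi(x_2)-\frac{\kappa s_i}2(x_1-x_2).$$
This problem belongs to the class, and $f$ is minimized at zero. Along the realized weights, linearity of (1) gives
$$\mathbf y_i^{(t)}=\bar{\mathbf x}^{(t)}+\frac{h\kappa}2\hat y_i^{(t)}(1,-1)+\mathbf r_i^{(t)}.$$
Here $\mathbf r_i^{(t)}$ is the consensus error caused by the $\varphi$ terms, whose perturbations have norm at most $\sqrt2QAh$.

By Theorem 1, the average of $\|\mathbf r_i^{(t)}\|^2$ over all pairs is at most $92\Gamma^2Q^2A^2h^2$, where $\Gamma$ is the finite factor from Lemma 1. For small $\epsilon$, at most $pNT/4$ pairs therefore have $\|\mathbf r_i^{(t)}\|>h\kappa G/4$. Also, $\|\bar{\mathbf x}^{(t)}\|_\infty>A/L$ implies $\|\nabla f(\bar{\mathbf x}^{(t)})\|\ge A$. This happens for at most $pT/25$ values of $t$.

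Suppose that $h\kappa G/4\ge(Q+1)A/L$. Then for at least $pNT/2$ pairs, which we call *good*, one coordinate of $\mathbf y_i^{(t)}$ is at least $QA/L$. The two coordinates of $\nabla f_i(\mathbf y_i^{(t)})$ sum to at least $(Q-1)A$ at a good pair, and to at least $-2A$ at every pair.

Choose $t\in[(1-p/8)T,T)$ with $\|\bar{\mathbf x}^{(t)}\|_\infty\le A/L$. At least $pNT/4$ good pairs have time index $r\le(1-p/4)T$, and these have $\rho_{t-r}\ge p/8$. By (10),
$$\frac{2A}L\ge-\bar x_1^{(t)}-\bar x_2^{(t)}\ge hAT\Big(\frac{(Q+1)p^2}{32}-2\Big)\ge hAT.$$
This contradicts (11) for small $\epsilon$. Hence $h<4(Q+1)A/(\kappa GL)$, and (11) proves the lemma. ∎

## Appendix C: Proof of Theorem 3

Use one hub, $2\lfloor N/4\rfloor\ge N/3$ leaves, and the remaining $m\ge N/3$ nodes as relays. Every node links to the hub in every round. In the first round of each window, one relay is *active* and has links to and from all nodes. The relays take turns cyclically. Assumption 1 holds with $\Delta=2$.

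A leaf or inactive relay has out-degree two or three. Its self-weight therefore lies in $[1/3,q]$, where $q=1-c/2$. Its only other in-neighbor is the active relay, whose link has weight at most $1/N$.

Let $A_n$ be the mass of the relay of window $n$ just before its activation. That relay had mass at most $N$ after its previous activation. For $n>m$,
$$A_n\le Nq^{mB-1}+\frac{\sup_{n'>n-m}A_{n'}}{N(1-q)}\le2Nq^{mB}+\frac12\sup_{n'>n-m}A_{n'}.$$
Thus $\limsup_nA_n\le4Nq^{mB}$. The same geometric sum bounds the limit superior of each leaf's mass by $2Nq^{mB}$. These estimates are uniform over the weights. After a time depending only on $N$, $B$ and $c$, every leaf therefore has mass at most $4Nq^{mB}$.

Give half of the leaves sign $+1$, the other half sign $-1$, and all other nodes sign zero. Fix $t\in[T/2,T)$. The contributions of the active relay to the leaves, if there are any, all have the same sign. For at least half of the leaves, it follows that
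$$s_i\hat x_i^{(t)}\ge w_{i,i}^{(t)}\big(s_i\hat x_i^{(t-1)}+\tfrac12\big).$$
For each of them, $|\hat x_i^{(t-1)}|\ge1/4$ or $|\hat x_i^{(t)}|\ge1/12$.

There are at least $T/3$ such times, and each pair is counted at most twice. For large $T$, at least $NT/36$ pairs consequently satisfy
$$|\hat y_i^{(t)}|\ge\frac{q^{-mB}}{48N}\ge\frac{e^{cNB/6}}{48N}.$$
Lemma 3 completes the proof. ∎

## Appendix D: Proof of Theorem 4

**Construction.** Put
$$\ell=\Delta-2,\qquad m=\Big\lfloor\frac N{4\ell}\Big\rfloor,\qquad \mu=\frac{4\ell\ln N}{m-1}.$$
Then $1/N\le\mu\le32\ell^2\ln N/N$. Divide the nodes into:

- $m$ lanes, where lane $r$ consists of nodes $(r,1),\dots,(r,\ell)$;
- a broadcaster $b$;
- $4\lceil N/16\rceil$ leaves, grouped in pairs;
- a set $H$ of the remaining $k+1$ nodes, where $k\ge N/4$.

The lane nodes and $H$ form the *core*. Links other than self-loops appear only in the first round of each window. The following *permanent* links appear in all those rounds.

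- The broadcaster links to every node. Each leaf links to its partner and to $b$.
- Each node of $H$ links to the other $k$ nodes of $H$.
- For $j<\ell$, node $(r,j)$ links to $(r,j+1)$ and to $k-1$ fixed nodes of $H$.
- Node $(r,\ell)$ links to $k$ fixed nodes of $H$.

Group these rounds into consecutive *phases*, assigned to the lanes cyclically. In a phase of lane $r$, each core node has one further *rotating* link.

- Core nodes outside lane $r$ link to $(r,1)$.
- Node $(r,\ell)$ links to $b$.
- Each other node of lane $r$ links to a fixed node of $H$ that is not one of its permanent out-neighbors.

Every node reaches $b$ within $\ell+1$ links. Assumption 1 therefore holds for any choice of phase lengths.

Every core node sees $k$ permanent links and $m$ distinct rotating links on the same schedule. By Definition 4, all core nodes give away the same total weight $d_t$ in round $t$. Each of their permanent links receives at most $d_t/k$. End a phase at the first round in which its sum of $d_t$ reaches $\mu$. Since the method is deterministic, this defines a graph sequence.

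**Mass entering a leaf.** Consider the chain $I_t$ from the proof of Theorem 1. A *crossing* is a segment of its trajectory that enters some $(r,1)$ by a rotating link, stays in lane $r$, and exits to $b$. After visiting $H$, the chain can reach $b$ only by a crossing.

Consider crossings that begin in a given phase. If one ends in the same phase, then its entry and its $\ell-1$ forward moves precede the last round of that phase. The sum of $d_t$ over those earlier rounds is less than $\mu$. The expected number of such crossings is thus at most $\mu(\mu/k)^{\ell-1}$.

At most one crossing begun in the phase can end later. It must stay in its lane throughout the next $m-1$ phases. In round $t$ of these phases, the chain leaves the lane with probability at least $d_t(1-1/k)\ge d_t/2$. The probability of such a crossing is therefore at most
$$e^{-(m-1)\mu/2}=N^{-2\ell}\le\mu^\ell k^{1-\ell}.$$

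At most $\lceil T/B\rceil$ phases begin by round $T$. Between two moves from $b$ to $H$ there is a crossing. The expected number of these moves is consequently at most $1+2\lceil T/B\rceil\mu^\ell k^{1-\ell}$.

Let $\iota_t$ be the mass sent from $b$ to a given leaf in round $t$, and set $\iota_0=1$. For $t\ge1$, this is $N$ times the probability of the corresponding move. The broadcaster weights all its links equally, and $N/|H|\le4$. For large $T$,
$$\sum_{t=0}^T\iota_t\le5+8\lceil T/B\rceil\mu^\ell k^{1-\ell}\le\frac T{G_0},\qquad G_0:=\frac{Bk^{\ell-1}}{9\mu^\ell}.\tag{12}$$

**Consensus error.** Give half of the leaf pairs sign $+1$ and the other half sign $-1$. All other nodes have sign zero. Every leaf gives the same weight $w_t\le1/2$ to its partner and to $b$, with $w_t=0$ when those links are absent. Put
$$\Lambda_{s,t}=\prod_{n=s+1}^t(1-w_n).$$
By symmetry, all leaves have the same mass $a_t$, and leaves of equal sign have equal $\hat x^{(t)}$. Let $\chi_t$ be half the difference between the values of $\hat x^{(t)}$ for the two signs. Contributions from $b$ cancel in this difference, so
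$$a_t=\sum_{s=0}^t\iota_s\Lambda_{s,t},\qquad \chi_t=\sum_{s=0}^{t-1}\rho_{s+1}\Lambda_{s,t}.$$
For $t\ge T/2$,
$$\chi_t\overset{(a)}\ge\frac14\sum_{s=0}^{t-1}\Lambda_{s,t}\overset{(b)}\ge\frac1{12}\sum_{s=0}^t\Lambda_{s,t}\overset{(c)}\ge\frac{a_t}{12\,\iota_t^*},\qquad \iota_t^*:=\max_{0\le s\le t}\frac{\iota_s+\dots+\iota_t}{t-s+1}.$$
(a): Chebyshev's sum inequality. Both $\rho_{s+1}$ and $\Lambda_{s,t}$ are nondecreasing in $s$, and $\rho_1,\dots,\rho_t$ have average at least $1/4$.

(b): $\Lambda_{t,t}=1\le2\Lambda_{t-1,t}$.

(c): Summation by parts, using the monotonicity of $\Lambda_{s,t}$.

At most $T/4$ times $t\le T$ have $\iota_t^*>4/G_0$. This is the Hardy–Littlewood covering argument. Take the latest such time and an interval attaining its maximum, then repeat to the left of that interval. The resulting intervals are disjoint and cover all such times. By (12), their total length is at most $T/4$.

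For large $T$, at least $T/5$ times in $[T/2,T)$ therefore have $\chi_t/a_t\ge G_0/48$. At each of them, one sign class, containing at least $N/8$ leaves, has $|\hat y_i^{(t)}|\ge G_0/48$. Lemma 3 applies with $G=G_0/48$. Finally,
$$G_0\ge\frac49\cdot\frac{BN^{2\ell-1}}{(128\ell^2\ln N)^\ell},$$
and $\ell=\Delta-2$. ∎

## References

[1] Y. Zhou, Y. Cheng, L. Xu and E. Chen, "Adaptive Weighting Push-SUM for decentralized optimization with statistical diversity," arXiv:2412.07252.

[2] D. Kempe, A. Dobra and J. Gehrke, "Gossip-based computation of aggregate information," *FOCS*, 2003.

[3] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, 2015.

[4] M. Assran, N. Loizou, N. Ballas and M. Rabbat, "Stochastic gradient push for distributed deep learning," *ICML*, 2019.

[5] T. Nguyen and T. He, "Optimizing stochastic gradient push under broadcast communications," arXiv:2604.15549.

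[6] L. Liang, X. Huang, R. Xin and K. Yuan, "Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm," arXiv:2312.04928.

[7] Y. Liang, Y. Sun, X. Cao and L. Shen, "Stability and generalization of Push-Sum based decentralized optimization over directed graphs," arXiv:2602.20567.

[8] F. Wang, Y. He, S. Alghunaim and K. Yuan, "On the limits of stochastic Push-Pull over time-varying digraphs," arXiv:2610.32422.

[9] L. Liang, Y. Song and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[10] F. Kuhn, N. Lynch and R. Oshman, "Distributed computation in dynamic networks," *STOC*, 2010.

[11] B. Charron-Bost and P. Lambein-Monette, "Randomization and quantization for average consensus," arXiv:1804.10919.

[12] C. Avin, M. Koucký and Z. Lotker, "How to explore a fast-changing world," *ICALP*, 2008.

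[13] Y. Lin and J. Liu, "An analysis tool for push-sum based distributed optimization," arXiv:2304.09443.

[14] A. Nedić, D. T. A. Nguyen and D. T. Nguyen, "AB/Push-Pull method for distributed optimization in time-varying directed networks," arXiv:2209.06974.

[15] H. Yu, R. Jin and S. Yang, "On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization," *ICML*, 2019.

[16] Y. Liu, Y. Gao and W. Yin, "An improved analysis of stochastic gradient descent with momentum," *NeurIPS*, 2020.

[17] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[18] M. Glasgow, H. Yuan and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," *AISTATS*, 2022.
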